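# Forward-Only Learning of Analytic Spiking Networks Without a Conversion Floor: From Complex Spike Codes to Optimal Neuron Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order fine-tuning of spiking language models degrades when neurons have few output levels, and a proposed remedy is to learn at high resolution first. We ask how much resolution learning actually needs. We code each activation with two randomized neurons, treat the pair as a complex number, and evaluate the network in complex arithmetic. Suppose the blocks are analytic, with bounded coded activations and bounded sensitivity near the real axis. Then one forward pass with $N$-level neurons estimates the *full-precision* gradient with bias $\exp(-\Omega(N^2))$, once $N^2$ exceeds a multiple of the logarithm of the network size. At a larger fixed resolution, the estimate can be made exactly unbiased. Under a Polyak–Łojasiewicz-type condition on the full-precision objective, $O(\sqrt{\log(1/\delta)})$ levels and $\widetilde O(1/\delta)$ passes give excess loss $\delta$. We prove a matching lower bound on resolution for all learners that see polynomially many fresh examples through coordinate-wise spike codes. It holds for a single tanh unit with polylogarithmic fan-in. For a wide ReLU unit, such learners need $\widetilde\Omega(\delta^{-1/4})$ levels. In this model, high-resolution task learning can be necessary for ReLU networks and is avoidable for stable analytic ones.

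## 1 Introduction

ANN-to-SNN conversion turns a pretrained language model into a spiking one by replacing activations with short spike codes (Xing et al., 2025; Zheng et al., 2026). Zeroth-order stochastic gradient descent (ZO-SGD) can adapt such a model using forward passes alone (Malladi et al., 2023). However, every loss value it observes is distorted by the code.

Anonymous (2026) bound the effect of this distortion by an error floor proportional to an accumulated root-mean-square conversion error. They observe smaller fine-tuning gains at limited resolution. They therefore learn the task at high resolution and transfer the result afterwards. Their work leaves a basic question open. *How many levels must a neuron have for forward-only learning to reach the full-precision optimum within $\delta$?*

Existing theory suggests a polynomial in $1/\delta$. A floor proportional to the grid spacing requires order $1/\delta$ levels. Guarantees for adversarially perturbed function values also require polynomially small errors (Belloni et al., 2015; Loginov et al., 2026). Stochastic rounding is unbiased through linear maps, but no real code with finitely many levels is unbiased even through a square. Indeed, $\mathbb E Q(a)=a$ and $\mathbb E Q(a)^2=a^2$ force $Q(a)=a$.

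This obstruction disappears in the complex plane, where a holomorphic function equals its average over a circle. Statisticians use this fact to cancel measurement error with imaginary noise (Stefanski, 1989). We apply it to every spike code in a deep network. The imaginary parts must then be coded as well, and the accumulated errors must avoid the singularities of the nonlinearities. We control both through a martingale representation of the whole forward pass.

Our main contributions are as follows:

- For analytic networks satisfying a complex stability condition, we construct a one-pass gradient estimator with bias $\exp(-\Omega(N^2))$. A variant at a fixed, size-dependent resolution is exactly unbiased (Theorems 3.1 and 3.2).
- Under a PL-type condition, we obtain excess loss $\delta$ with $O(\sqrt{\log(1/\delta)})$ levels. If all spike outputs must lie on one fixed grid, $O(\log^2(1/\delta))$ levels suffice. Both use $O(\log\log(1/\delta))$ bits per activation (Corollary 3.1).
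- For learners that see polynomially many fresh examples through coordinate-wise codes, we show that order $\sqrt{\log(1/\delta)}$ is optimal over this network class. With ReLU, polynomially many levels can be necessary (Theorem 4.1 and Corollary 4.1).

## 2 Preliminaries

### 2.1 Zeroth-Order Parameter Updates

Let $\Theta\subset\mathbb R^d$ be compact and convex, with projection $\Pi_\Theta$. We use the update

$$\theta_{t+1}=\Pi_\Theta(\theta_t-\eta\,\overline G_t), \tag{1}$$

where $\overline G_t$ averages $B$ independent gradient estimates. Each estimate uses one fresh example and the loss from one forward pass. Throughout, $z\in\mathbb C^d$ has independent standard normal real and imaginary parts. The letters $c,C$ denote positive absolute constants.

### 2.2 Spike Coding and Neuron Resolution

A neuron has *resolution* $N$ if, once its random bits are fixed, it can emit at most $N$ symbols in a pass. Weights, membrane potentials and nonlinearities are kept at full precision. We use two neurons, each with a noise scale $\sigma>0$.

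**Random-threshold coding.** This is the layered coupler of Wilson (2000). Draw independent $X\sim\mathcal N(0,1)$ and $U\sim\mathrm{Unif}(0,1)$. Put $H=Ue^{-X^2/2}$ if $X\ge0$, and $H=1-Ue^{-X^2/2}$ otherwise. Define

$$b_+=\sqrt{-2\log H},\qquad b_-=\sqrt{-2\log(1-H)},\qquad \vartheta=\sigma(b_++b_-),$$

$$Q(a)=\sigma X+\vartheta\left\lfloor\frac{a+\sigma(b_+-X)}{\vartheta}\right\rfloor. \tag{2}$$

The integer in Equation 2 is the signed spike count of a neuron with a random threshold and initial potential. The threshold and offset do not depend on the data and can be regenerated from a seed.

**Lemma 2.1** (Wilson, 2000). *For every $a\in\mathbb R$, $Q(a)-a\sim\mathcal N(0,\sigma^2)$. Moreover, $\vartheta\ge\sigma$.*

**Fixed-grid coding.** Given a spacing $\Delta$, this neuron outputs $t\in\Delta\mathbb Z$ with probability proportional to $\exp(-(t-a)^2/2\sigma^2)$. It needs no offset or shared seed.

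For both neurons, an output outside $[-2R,2R]$ is replaced by an overflow symbol. Their resolutions are at most $2+4R/\sigma$ and $2+4R/\Delta$, respectively.

## 3 Forward-Only Learning with Complex Spike Codes

### 3.1 Problem Setup

**Reference network.** For an example $\xi=(x,y)$, let

$$h_0=x,\qquad h_\ell=f_\ell(h_{\ell-1};\theta,y),\quad \ell=1,\dots,L.$$

The last state $h_L$ is the scalar loss. Our objective is the full-precision risk $F_a(\theta)=\mathbb E_\xi h_L$, with $F_a^\star=\min_\Theta F_a$. This is the objective that high-resolution task learning approximates.

The states have $m$ coordinates in total, indexed by $j$. Any subset of them that includes the input and the loss may be designated as *coded*. The rest, such as pre-activations consumed in place, are not quantized. One transformer layer may be split into several blocks.

**Complex spiking pass.** Run the network in complex arithmetic with weights $\theta+w$, where $w=\sigma z$. Pass the real and imaginary parts of every coded coordinate through two independent neurons. Abort if a neuron overflows or a block receives an argument outside its domain. Write $\hat s$ for the reported states, which are all zero after an abort. The gradient estimate is

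$$G=\frac{\operatorname{Im}\hat s_L}{\sigma}\,\operatorname{Im}z. \tag{3}$$

**Complex stability.** Assumption B.1 has three parameters. Coded activations are bounded by $R$. The blocks extend holomorphically to distance $r\le R$ in each state coordinate, and to a corresponding neighborhood of the weights. In that region, each state coordinate has gradient norm at most $S\ge1$ with respect to the weight perturbation and the coding errors jointly. We write

$$A:=RS/r.$$

**Proposition 3.1** (Networks satisfying the assumption).

*(a) Suppose the blocks are real-analytic, the inputs lie in a compact set, and there are finitely many labels. Then Assumption B.1 holds for some $r,R,S$. This includes fixed-length transformers built from SiLU or GELU, softmax, and RMSNorm with a positive stabilizer.*

*(b) Consider a width-$n$ residual network $g_k=g_{k-1}+J^{-1}\phi(n^{-1/2}W_kg_{k-1})$, $k\le J$, with $\phi\in\{\tanh,\mathrm{SiLU},\mathrm{GELU}\}$ and logistic loss on $\langle b,g_J\rangle/n$. Suppose $\|W_k\|_{\rm op},\|b\|_2\le M\sqrt n$ on $\Theta$. Code the $g_k$ and the loss, and suppose their entries are bounded by $R\ge1$. Then the assumption holds with $r=1$ and $S=O_{M,R}(\sqrt J)$, independently of $n$.*

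### 3.2 Theoretical Analysis

The full assumptions and all proofs are in Appendix B. We first show that a coarse pass reproduces the full-precision network in expectation.

**Theorem 3.1** (Exponentially small conversion bias). *There is an absolute constant $C_0$ with the following property. Suppose Assumption B.1 holds, let $\Lambda\ge C_0\log(2mA)$, and set $\sigma=r/(32S\sqrt\Lambda)$. Use either*

*(a) random-threshold neurons, for which $N\le130A\sqrt\Lambda$; or*

*(b) fixed-grid neurons with $\Delta=r/(16S\Lambda^2)$, for which $N\le66A\Lambda^2$.*

*Then, for every $\theta\in\Theta$, every example and every coded coordinate $j$,*

$$|\mathbb E\operatorname{Re}\hat s_j-h_j|\le Re^{-\Lambda/2},\qquad \|\mathbb EG-\nabla_\theta h_L\|_2\le e^{-\Lambda/2},\qquad \mathbb E[GG^\top]\preceq4S^2I. \tag{4}$$

Equation 4 accounts for both conversion bias and smoothing bias. Its second-moment bound does not grow as the required bias shrinks. For comparison, the full-precision Gaussian directional-derivative estimator has second moment at most $3\|\nabla_\theta h_L\|_2^2I$.

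The remaining bias comes from rare large errors. Rejecting them by a rotation-invariant rule removes it entirely.

**Theorem 3.2** (Exact unbiasedness at a fixed resolution). *In the setting of Theorem 3.1(a), let $D=d+m$ and suppose also that $\Lambda\ge D\log(12D)$. Let $E$ be the event that every coordinate of $w$ and every complex coding error has modulus at most $r/(S\sqrt D)$. Then $\kappa:=\mathbb E[(\operatorname{Im}z_1)^2\mathbf 1_E]\ge1/2$ does not depend on $\theta$ or $\xi$. Moreover, $G'=G\mathbf 1_E/\kappa$ satisfies*

$$\mathbb EG'=\nabla_\theta h_L,\qquad \mathbb E[G'G'^\top]\preceq16S^2I.$$

Each neuron pair can check its own error, so $E$ requires only an abort signal.

**Corollary 3.1** (Convergence to the full-precision optimum). *Suppose Assumption B.1 holds, and $F_a$ is $\beta$-smooth and satisfies the constrained PL condition with parameter $\mu$ (Assumption B.2). Run Equation 1 with $\eta=1/(2\beta)$ and either estimator of Theorem 3.1. Then*

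$$\mathbb E[F_a(\theta_K)-F_a^\star]\le\Big(1-\frac{\mu}{3\beta}\Big)^K\big(F_a(\theta_0)-F_a^\star\big)+\frac{12dS^2}{\mu B}+\frac{3e^{-\Lambda}}{\mu}. \tag{5}$$

*In particular, for $0<\delta\le\min\{R,1/\mu\}$, expected excess loss $\delta$ is reached in $O\big(\frac{\beta dS^2}{\mu^2\delta}\log\frac{6R}{\delta}\big)$ passes with*

$$N=O\Big(A\sqrt{\log\tfrac{2mA}{\mu\delta}}\Big)\ \text{(random thresholds)},\qquad N=O\Big(A\log^2\tfrac{2mA}{\mu\delta}\Big)\ \text{(fixed grid)}.$$

*With $G'$, the second term of Equation 5 is multiplied by four and the last term vanishes. One fixed resolution then serves every $\delta$.*

The first bound in Equation 4 also applies to the transfer stage of Anonymous (2026). Their alignment update is affine in the teacher's representation. An independent complex pass therefore supplies teacher targets with exponentially small bias, without a high-resolution pass.

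## 4 Lower Bounds on Neuron Resolution

### 4.1 Learners with Coordinate-Wise Codes

Let $x$ be uniform on $[-1,1]^n$ and $y\in\{-1,1\}$. An *$N$-level learner* processes $K$ independent examples in order. For each one, it sees $y$, chooses a partition of $[-1,1]^n$ into at most $N^n$ measurable product sets, and learns which set contains $x$. The partition may depend on $y$, earlier observations and random bits. Computation is unrestricted.

This covers any method in which each input coordinate enters through its own $N$-level neuron, even if the rest of the network runs exact backpropagation. It includes the methods of Theorem 3.1, because the imaginary input neurons carry no information about $x$. For $q$ passes per example, with codes chosen before the mini-batch is drawn, replace $N$ by $N^q$. The model excludes unlimited rereading of an example and full-precision mixing of inputs before coding.

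Put $a(x)=n^{-1/2}\sum_ix_i$. We fine-tune only the output weight of one unit:

$$F_a(\theta)=\tfrac12\,\mathbb E\big(\theta\,\phi(a(x))-y\big)^2,\qquad \Theta=[-1,1]. \tag{6}$$

A learner *has accuracy $\delta$* if its expected excess loss is at most $\delta$ for every conditional law of $y$ given $x$.

### 4.2 Resolution Requirements

**Theorem 4.1** (Trade-off between resolution and examples). *There are absolute constants $c,\delta_0>0$ such that the following holds. Let $\delta\le\delta_0$, let $n$ be even, and suppose an $N$-level learner has accuracy $\delta$ for Equation 6.*

*(a) If $\phi(t)=\tanh(\gamma t)$ with $1\le\gamma\le\delta^{-1/8}$, and $n\ge\gamma^2\log^2(1/\delta)$, then*

$$K\ge\tfrac14\exp\big(c\gamma^2\log^2(1/\delta)/N^2\big).$$

*(b) If $\phi(t)=\max\{t,0\}$ and $n\ge\delta^{-1/2}$, then*

$$K\ge\tfrac14\exp\big(c\,\delta^{-1/2}/N^2\big).$$

**Corollary 4.1** (Optimal resolution). *Fix $k\ge2$. In the settings of Theorem 4.1, with $n\le1/\delta$ and $\delta$ sufficiently small, let $N^\star$ be the least resolution that permits accuracy $\delta$ from $\delta^{-k}$ examples. Then*

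$$N^\star=\Theta_k\big(\gamma\sqrt{\log(1/\delta)}\big)\ \text{for tanh},\qquad N^\star=\Omega_k\big(\delta^{-1/4}/\sqrt{\log(1/\delta)}\big)\ \text{for ReLU}.$$

The tanh network has $A=O(\gamma)$. Thus the random-threshold resolution in Corollary 3.1 is optimal in both sensitivity and accuracy over networks of size at most polynomial in $1/\delta$. Its fan-in grows as $\delta$ decreases, as Theorem 3.2 requires. Part (b) shows that the analyticity assumption cannot simply be dropped.

## 5 Conclusion

For stable analytic networks, complex spike codes give nearly or exactly unbiased full-precision gradients from limited-resolution passes. Under a PL-type condition, learning to accuracy $\delta$ then needs only $O(\log\log(1/\delta))$ bits per activation. This order is optimal for the learners of Section 4 with polynomially many examples. ReLU networks can require $\Omega(\log(1/\delta))$ bits.

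These results concern resolution during learning. They do not remove the conversion error of a single inference pass. The construction uses two neurons per activation and full-precision complex arithmetic between codes. We make no claim about energy, and we have not measured $A$ for pretrained LLMs.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. It reports no experiments.

# Appendix

## A Related Works

**Learning with quantized computation.** Anonymous (2026) assume a PL condition for the smoothed spiking objective and bound excess spiking loss. We place the condition on the full-precision objective and bound its excess. Chen et al. (2020) obtain unbiased backward quantization relative to an already quantized forward model. Shu and Zhu (2026) align zeroth-order queries with a codebook.

The closest predecessor in aim is ZipML (Zhang et al., 2017). It debiases linear models by repeated independent quantization and treats their nonlinear losses by polynomial approximation. Our construction handles compositions of arbitrary depth. Randomizing the accuracy level can also remove bias (Rhee & Glynn, 2015; see also Paing & Jacot, 2026), but it requires occasional high-resolution evaluations.

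**Complex perturbations and dithering.** Cancelling real Gaussian error with imaginary noise is due to Stefanski (1989) and Novick and Stefanski (2002). Equation 3 is a complex-step estimator (Squire & Trapp, 1998; Jongeneel et al., 2024). Laborieux and Zenke (2022) use Cauchy's formula to obtain exact network gradients from finite perturbations. Input-independent quantization error goes back to Schuchman (1964), and exactly Gaussian error to Wilson (2000) and Hegazy and Li (2022). Our contribution is to combine these ideas through a deep network with singularities and to determine the resolution required.

**Lower bounds.** Our argument combines oscillatory alternatives, as in deconvolution (Fan, 1991), with the rectangle method of communication complexity (Kushilevitz & Nisan, 1997).

## B Proofs

### B.1 Assumptions

Let $v=(w,u_0,\dots,u_L)$, where $u_\ell$ is a complex vector supported on the coded coordinates of state $\ell$. Define

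$$s_0(v)=x+u_0,\qquad s_\ell(v)=f_\ell(s_{\ell-1}(v);\theta+w,y)+u_\ell.$$

**Assumption B.1** (Complex stability). *There are constants $0<r\le R$ and $S\ge1$, and a norm $\|\cdot\|_*\le\|\cdot\|_2$ on $\mathbb C^d$ with $\mathbb E\|z\|_*\le S$. For each label, each block is holomorphic on a fixed open domain and real at real arguments. For every $\theta\in\Theta$ and every example:*

1. *Every coded coordinate satisfies $|h_j|\le R$.*
2. *The domain of $f_\ell$ contains all $(s,\theta+w)$ with $\|s-h_{\ell-1}\|_\infty\le r$ and $\|w\|_*\le r$.*
3. *Every state coordinate satisfies $\|\nabla_vs_j(v)\|_2\le S$ on*
$$\Omega=\{v:\ \|w\|_*\le r,\ \|s_\ell(v)-h_\ell\|_\infty\le r\text{ for all }\ell\}.$$

**Assumption B.2** (Smoothness and constrained PL condition). *The objective $F_a$ is $\beta$-smooth on $\Theta$. For some $0<\mu\le\beta$ and every $\theta\in\Theta$,*

$$\min_{\theta'\in\Theta}\Big\{\langle\nabla F_a(\theta),\theta'-\theta\rangle+\frac\mu2\|\theta'-\theta\|_2^2\Big\}\le F_a^\star-F_a(\theta).$$

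Without the constraint, this is the usual PL inequality (Karimi et al., 2016). It holds whenever $F_a$ is $\mu$-strongly convex.

### B.2 Basic Properties of the Complex Pass

*Proof of Lemma 2.1.* The pair $(X,H)$ is uniform on a planar region whose section at height $H$ is $(-b_-,b_+)$. Given $H$, the grid $\sigma X+\vartheta\mathbb Z$ therefore has a uniform offset. The output $Q(a)$ is its unique point in $(a-\sigma b_-,a+\sigma b_+]$. Hence $(Q(a)-a)/\sigma$ has the same conditional law as $X$, and is standard normal. One of $H$ and $1-H$ is at most $1/2$, so $b_++b_-\ge\sqrt{2\log2}>1$. □

Define a neuron's error as its output before overflow minus its input. For the analysis, feed zeros to all later neurons after an abort. These errors and $w$ define a random $v$. With random thresholds, successive conditioning and Lemma 2.1 show that its real coordinates are independent $\mathcal N(0,\sigma^2)$ variables.

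For either neuron, induction over the blocks gives

$$v\in\Omega\quad\Longrightarrow\quad\hat s=s(v). \tag{7}$$

Indeed, on $\Omega$ every block argument is admissible and every coded output has modulus at most $R+r\le2R$. For all $v$, the real and imaginary parts of reported coded values are bounded by $2R$.

The set $\Omega$ is compact, since it is the image of a compact set of pairs $(w,s)$ under $u_0=s_0-x$ and $u_\ell=s_\ell-f_\ell(s_{\ell-1};\theta+w,y)$. The map $s$ is holomorphic near $\Omega$.

**Lemma B.1** (Segments inside $\Omega$). *Let $\varrho>0$ and $v\in\Omega$, with $\max_j|s_j(v)-h_j|\le r-S\varrho$. If $\|v'-v\|_2\le\varrho$ and $\|w'\|_*\le r$, then $v'\in\Omega$.*

*Proof.* The weight constraint holds on the whole segment from $v$ to $v'$. Take its maximal initial piece in $\Omega$, with parameter range $[0,t]$. At the end of this piece, every state deviation is at most $r-S\varrho(1-t)$. If $t<1$, continuity extends the piece, a contradiction. □

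*Proof of Proposition 3.1.* (a) The reachable arguments of each block form a compact real set, so the block extends holomorphically to a uniform neighborhood of it. Use the Euclidean norm on weights. Compactness and the chain rule then give $r$, $R$ and $S$.

(b) Treat the pre-activations, the copies of the residual stream carried beside them, and the logit as uncoded coordinates. Let $\|w\|_*$ be $n^{-1/2}$ times the largest of the operator norms of the matrix perturbations and the Euclidean norm of the perturbation of $b$. A Gaussian $n\times n$ matrix has mean squared operator norm $O(n)$, so $\mathbb E\|z\|_*\le C\sqrt J$.

The activations and the logistic loss are holomorphic near the strip $|\operatorname{Im}t|\le1$ and have bounded derivatives on it. On $\Omega$, each residual layer thus has Jacobian norm at most $1+C(M+1)/J$. Any product of these Jacobians has norm at most $e^{C(M+1)}$. The derivative of a pre-activation vector with respect to its weight matrix has norm at most $2R$, as does the derivative of the logit with respect to $b$. Each of the $O(J)$ groups of variables therefore contributes $O_{M,R}(1)$ to a squared gradient norm. □

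### B.3 Random-Threshold Neurons

We use three standard inequalities (Revuz & Yor, 1999; Ledoux & Talagrand, 1991).

- A continuous martingale starting at zero with quadratic variation at most $q$ reaches $a>0$ with probability at most $e^{-a^2/2q}$.
- For Brownian motion $W$ and any norm, $\mathbb P(\sup_{t\le T}\|W_t\|\ge a)\le2\,\mathbb P(\|W_T\|\ge a)$.
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/2}$.

*Proof of Theorem 3.1(a).* Write $\zeta_1,\dots,\zeta_{2m}$ for the real and imaginary parts of $s(v)-h$. On an enlarged probability space, let $v=Z_{\sigma^2}$, where the real coordinates of $Z$ are independent standard Brownian motions. Let $w_t$ be the weight part of $Z_t$. Let $\tau$ be the first time that $\|w_t\|_*=r$ or $\max_i|\zeta_i(Z_t)|=r/8$, truncated at $\sigma^2$. The path stays in $\Omega$ until $\tau$.

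Each $\zeta_i$ is harmonic, with real gradient of norm at most $S$. By Itô's formula, $\zeta_i(Z_{t\wedge\tau})$ is a bounded martingale whose quadratic variation grows at rate at most $S^2$. The inequalities above give

$$p:=\mathbb P(\tau<\sigma^2)\le4m\,e^{-r^2/(128S^2\sigma^2)}+2e^{-(r/\sigma-S)^2/2}\le6m\,e^{-8\Lambda}. \tag{8}$$

Since $\mathbb E\zeta_i(Z_\tau)=0$, Equation 7 yields $|\mathbb E\operatorname{Re}\hat s_j-h_j|\le4Rp$.

Fix a real unit vector $e$. Set

$$Y_t=\operatorname{Im}s_L(Z_{t\wedge\tau}),\qquad V_t=\langle e,\operatorname{Im}w_t\rangle,\qquad g=\sum_ke_k\,\partial_{w_k}s_L.$$

Abbreviate $Y=Y_{\sigma^2}$, $V=V_{\sigma^2}$ and $\hat Y=\operatorname{Im}\hat s_L$. Then $\langle e,G\rangle=\hat YV/\sigma^2$. The Cauchy–Riemann equations and Itô's product rule give

$$\mathbb E[YV]=\int_0^{\sigma^2}\mathbb E\big[\operatorname{Re}g(Z_t)\mathbf 1_{t<\tau}\big]\,dt.$$

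The function $g$ is holomorphic and $|g|\le S$ on $\Omega$. Hence $\mathbb Eg(Z_{t\wedge\tau})=g(0)=\langle e,\nabla_\theta h_L\rangle$, and the integrand is within $Sp$ of $g(0)$.

Also, $\hat Y=Y$ when $\tau=\sigma^2$, and always $|\hat Y-Y|\le3R$. By Cauchy–Schwarz,

$$|\mathbb E\langle e,G\rangle-g(0)|\le Sp+3R\sqrt p/\sigma. \tag{9}$$

For the second moment, $\mathbb EY_t^2\le S^2t$, so Itô's formula gives $\mathbb EY^4\le6S^2\int_0^{\sigma^2}S^2t\,dt=3S^4\sigma^4$. Since $\mathbb EV^4=3\sigma^4$,

$$\mathbb E\langle e,G\rangle^2\le\sigma^{-4}\big(\mathbb E[Y^2V^2]+4R^2\,\mathbb E[V^2\mathbf 1_{\tau<\sigma^2}]\big)\le3S^2+7R^2\sqrt p/\sigma^2. \tag{10}$$

Finally, $S\le A$ and $R/\sigma=32A\sqrt\Lambda$. For $C_0$ large, each of $4p$, the right side of Equation 9, and the last term of Equation 10 is at most $\frac12e^{-\Lambda/2}$. This proves Equation 4. □

*Proof of Theorem 3.2.* Put $\varrho=r/(S\sqrt D)$. Each of the at most $D$ complex coordinates of $v$ exceeds $\varrho$ in modulus with probability $e^{-\varrho^2/2\sigma^2}=e^{-512\Lambda/D}\le1/(12D)$. Thus $\mathbb P(E^c)\le1/12$, and Cauchy–Schwarz gives $\kappa\ge1-\sqrt{3/12}=1/2$. The law of $v$, and hence $\kappa$, does not depend on $\theta$ or $\xi$.

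By Lemma B.1, the closed polydisc defining $E$ lies in $\Omega$. The Taylor series of $s_L$ converges uniformly on it. The law of $v$ restricted to $E$ is invariant under a separate rotation of each coordinate. Integrating the series term by term therefore gives

$$\mathbb E[s_Lw_k\mathbf 1_E]=0,\qquad \mathbb E[s_L\overline{w_k}\mathbf 1_E]=2\sigma^2\kappa\,\partial_{\theta_k}h_L.$$

It follows that $\mathbb E[s_L\operatorname{Im}(w_k)\mathbf 1_E]=\mathrm i\,\sigma^2\kappa\,\partial_{\theta_k}h_L$. Taking imaginary parts proves unbiasedness. The second-moment bound follows from $G'G'^\top\preceq4GG^\top$. □

### B.4 Fixed-Grid Neurons

We replace Gaussian errors by grid errors one neuron at a time. Each replacement uses a local form of the trapezoidal-rule estimate (Trefethen & Weideman, 2014). Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density.

**Lemma B.2** (Local trapezoidal rule). *Let $0<\Delta\le\nu\le\sigma\le\rho$. Suppose $g$ is measurable with $|g|\le1$ on $\mathbb R$. Suppose its restriction to $[-2\rho,2\rho]$ extends holomorphically near the rectangle $|\operatorname{Re}t|\le2\rho$, $|\operatorname{Im}t|\le\nu$, with modulus at most one on that rectangle. Then, for every real $b$,*

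$$\Big|\Delta\sum_{t\in b+\Delta\mathbb Z}g(t)\varphi_\sigma(t)-\int g\varphi_\sigma\Big|\le C\big(e^{-2\pi\nu/\Delta}+e^{-\rho^2/2\sigma^2}\big).$$

*Proof.* Choose $t_-\in[-2\rho,-\rho]$ and $t_+\in[\rho,2\rho]$ midway between grid points. Outside $[t_-,t_+]$, both the sum and the integral are $O(e^{-\rho^2/2\sigma^2})$.

Let $q(t)=e^{2\pi\mathrm i(t-b)/\Delta}$. By the residue theorem, the remaining sum is the integral around $[t_-,t_+]\times[-\nu,\nu]$ of $g\varphi_\sigma$ times

$$\frac{q+1}{2(q-1)}=-\frac12+\frac q{q-1}=\frac12+\frac1{q-1}.$$

Use the middle expression on the upper half of the contour and the last on the lower half. The constants together contribute $\int_{t_-}^{t_+}g\varphi_\sigma$. The remainders have modulus at most $2e^{-2\pi\nu/\Delta}$ on the horizontal sides. They have modulus at most one on the vertical sides, where $q$ is negative. The bound $|\varphi_\sigma(t)|\le e^{1/2}\varphi_\sigma(\operatorname{Re}t)$ completes the proof. □

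*Proof of Theorem 3.1(b).* Set $\lambda=16\Lambda/r$, $\nu=1/(\lambda S)$ and $\rho=r/(16S)$. For $\Lambda\ge4$, these satisfy the ordering in Lemma B.2, whose error bound becomes $Ce^{-2\Lambda}$. Define the cutoff

$$\chi(v)=\mathbf 1_\Omega(v)\,e^{-P(v)},\qquad P=\sum_{i=1}^{2m}\sum_{\pm}e^{\lambda(\pm\zeta_i-r/4)}.$$

When $\tau=\sigma^2$, we have $P\le4me^{-2\Lambda}$. By Equation 8,

$$\mathbb E_{\rm Gauss}(1-\chi)\le Cme^{-2\Lambda}. \tag{11}$$

*One replacement.* Let $\Psi=\chi\cdot(\zeta_i/r)^k$ for some $i$ and $k\in\{0,1,2\}$, with $\Psi=0$ off $\Omega$. Fix $w$ and all real error coordinates except one, called $t$. We claim that the Gaussian average of $\Psi$ over $t$ is within $Ce^{-2\Lambda}$ of its discrete Gaussian average on any shift of $\Delta\mathbb Z$. Lemma B.2 with $g=1$ shows that the discrete normalizing constant $\Delta\sum\varphi_\sigma$ is $1+O(e^{-2\Lambda})$.

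Suppose first that some $t_0\in[-\rho,\rho]$ has $v(t_0)\in\Omega$ and $\max_i|\zeta_i|\le r/2$. Extend the affine map $v(t)$ to complex $t$. Since $1/\sqrt2+1/4<1$, Lemma B.1 gives $v(t)\in\Omega$ for $|t-t_0|\le4\rho$. This disc contains the rectangle of Lemma B.2.

For $F(t)=s_j(v(t))-h_j$, the real and imaginary parts on the real axis have the holomorphic extensions

$$\frac{F(t)+\overline{F(\bar t)}}2,\qquad \frac{F(t)-\overline{F(\bar t)}}{2\mathrm i}.$$

These are bounded by $r$, have derivatives bounded by $S$, and are real for real $t$. Hence $|\operatorname{Im}(\lambda\zeta_i)|\le\lambda S\nu=1$ on the rectangle. Every term of $P$ then has positive real part, so $|\Psi|\le1$ there. Lemma B.2 proves the claim in this case.

If there is no such $t_0$, then $\chi\le\exp(-e^{4\Lambda})$ on $[-\rho,\rho]$. Both laws put mass $O(e^{-2\Lambda})$ outside this interval, so the claim holds again.

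*All replacements.* Order the at most $2m$ neurons as they are evaluated. Consider the hybrid laws in which an initial segment has fixed-grid errors and all later errors are independent Gaussians. Conditional on $w$ and the other errors, consecutive hybrids differ exactly as in the claim. Thus, for any integrable function $b(w)$,

$$\big|\mathbb E_{\rm grid}[b\chi\zeta_i^k]-\mathbb E_{\rm Gauss}[b\chi\zeta_i^k]\big|\le Cme^{-2\Lambda}r^k\,\mathbb E|b|. \tag{12}$$

Taking $b=1$ and $k=0$ extends Equation 11 to the grid law.

Under either law, Equation 7 and Cauchy–Schwarz give, for $k=1,2$,

$$\big|\mathbb E\langle e,G\rangle^k-\mathbb E\big[\chi\,(V\operatorname{Im}s_L/\sigma^2)^k\big]\big|\le C(R/\sigma)^k\sqrt{\mathbb E(1-\chi)},$$

where $V=\langle e,\operatorname{Im}w\rangle$. Apply Equation 12 with $b=(V/\sigma^2)^k$. The first two moments of $\langle e,G\rangle$ then differ between the two neuron types by at most $CmA^2\Lambda e^{-\Lambda}$.

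Likewise, under either law, $\mathbb E[\operatorname{Re}\hat s_j-h_j]$ is within $3R\,\mathbb E(1-\chi)$ of $\mathbb E[\chi\operatorname{Re}(s_j-h_j)]$. The two means therefore differ by at most $CRme^{-2\Lambda}$. For $C_0$ large, these differences fit within the slack left in part (a). □

### B.5 Convergence

*Proof of Corollary 3.1.* The local gradient bound justifies $\nabla F_a=\mathbb E_\xi\nabla_\theta h_L$. Let $\epsilon_t=\overline G_t-\nabla F_a(\theta_t)$. Equation 4 gives

$$\mathbb E[\|\epsilon_t\|^2\mid\theta_t]\le4dS^2/B+e^{-\Lambda}.$$

The step $p=\theta_{t+1}-\theta_t$ minimizes $\langle\overline G_t,q\rangle+\beta\|q\|^2$ over $q\in\Theta-\theta_t$. For each such $q$, smoothness and two applications of Young's inequality give

$$\begin{aligned}F_a(\theta_{t+1})-F_a(\theta_t)&\le\langle\overline G_t,p\rangle+\beta\|p\|^2+\frac{\|\epsilon_t\|^2}{2\beta}\\&\le\langle\nabla F_a(\theta_t),q\rangle+\frac{3\beta}2\|q\|^2+\frac{\|\epsilon_t\|^2}\beta.\end{aligned}$$

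Choose $q=\frac\mu{3\beta}(\theta'-\theta_t)$, where $\theta'$ attains the minimum in Assumption B.2. The first two terms are then at most $-\frac\mu{3\beta}(F_a(\theta_t)-F_a^\star)$. Taking expectations and summing the geometric series proves Equation 5.

The initial gap is at most $2R$. Each term of Equation 5 is therefore at most $\delta/3$ for

$$K=\Big\lceil\frac{3\beta}\mu\log\frac{6R}\delta\Big\rceil,\qquad B=\Big\lceil\frac{36dS^2}{\mu\delta}\Big\rceil,\qquad \Lambda=\max\Big\{C_0\log(2mA),\ \log\frac9{\mu\delta}\Big\}.$$

For $G'$, use $\mathbb E[\|\epsilon_t\|^2\mid\theta_t]\le16dS^2/B$ instead. □

### B.6 Lower Bounds

**Lemma B.3** (Coordinate-wise codes hide high frequencies). *Let $0<\omega\le\sqrt n$, and let $g(x)$ be $\sin(\omega a(x))$ or $\cos(\omega a(x))$. Suppose $\mathbb E\phi(a)^2\le1$ and $I:=\mathbb E[g\,\phi(a)]$ satisfies $I^2\ge8\delta$. Then every $N$-level learner with accuracy $\delta$ has $K\ge\frac14\exp(\omega^2/(36N^2))$.*

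*Proof.* Consider the two label laws $\mathbb E[y\mid x]=\alpha g(x)$, with $\alpha=\pm1$. Then

$$F_a(\theta)=\tfrac12\theta^2\,\mathbb E\phi(a)^2-\alpha I\theta+\tfrac12.$$

If $\alpha I\theta\le0$, then $F_a(\theta)\ge1/2$. On the other hand, $|I|\le1$ and $F_a(\alpha I)\le1/2-I^2/2\le1/2-4\delta$. By Markov's inequality, the sign of $I\theta$ at the learner's output identifies $\alpha$ with probability at least $3/4$. The two laws of its observations must therefore be at total variation distance at least $1/2$.

Fix a partition. Cells of probability below $(2N)^{-n}$ have total mass at most $2^{-n}$. For any other cell $T=\prod_iT_i$, let $p_i=|T_i|/2$. The arithmetic–geometric mean inequality gives $\sum_ip_i^2\ge n/(4N^2)$.

Given $T$, the coordinates of $x$ are independent. Also $\operatorname{Var}(x_i\mid T)\ge p_i^2/3$, because an interval minimizes variance among sets of a given length. Put $\lambda=\omega/\sqrt n\le1$, and let $x_i'$ be a conditionally independent copy of $x_i$. Using $\cos t\le1-t^2/3$ for $|t|\le2$,

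$$\big|\mathbb E[e^{\mathrm i\lambda x_i}\mid T]\big|^2=\mathbb E[\cos\lambda(x_i-x_i')\mid T]\le e^{-2\lambda^2p_i^2/9}.$$

Multiplying over $i$ gives $|\mathbb E[g\mid T]|\le e^{-\omega^2/(36N^2)}$.

Now fix the learner's history and random bits. The total variation distance between the two laws of its next observation is the average over $y$ of

$$\sum_T\mathbb P(T)\,|\mathbb E[g\mid T]|\le2^{-n}+e^{-\omega^2/(36N^2)}\le2e^{-\omega^2/(36N^2)}.$$

Coupling the two runs step by step gives $1/2\le2Ke^{-\omega^2/(36N^2)}$. □

*Proof of Theorem 4.1.* Let

$$\psi(t)=\mathbb E\cos(ta)=\Big(\frac{\sin(t/\sqrt n)}{t/\sqrt n}\Big)^n.$$

Since $n$ is even, $0\le\psi\le1$. On $[0,\pi\sqrt n]$, the function $\psi$ is decreasing and satisfies $\psi(t)\le e^{-t^2/6}$. Since $\mathbb Ea^2=1/3$, we have $\psi(1)\ge5/6$. In both cases below, $4\le\omega\le\sqrt n$ for small $\delta_0$, so $\psi(\omega)\le1/6$.

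(a) Take $\omega=\frac\gamma{2\pi}\log(1/\delta)$ and $g=\sin(\omega a)$. The identity $\tanh s=\int_0^\infty\frac{\sin(ts)}{\sinh(\pi t/2)}\,dt$ gives

$$I=\int_0^\infty\frac{\psi(\omega-t)-\psi(\omega+t)}{2\gamma\sinh(\pi t/(2\gamma))}\,dt.$$

The numerator is nonnegative for $t\le2\omega$, at least $1/2$ on $[\omega-1,\omega]$, and at least $-1$ everywhere. Hence, for small $\delta_0$,

$$I\ge\frac{e^{-\pi\omega/(2\gamma)}}{2\gamma}-2e^{-\pi\omega/\gamma}\ge\frac{\delta^{3/8}}2-2\delta^{1/2}\ge\sqrt{8\delta}.$$

Lemma B.3 applies.

(b) Take $\omega=\delta^{-1/4}/9$ and $g=\cos(\omega a)$. By symmetry, $I=\frac12\mathbb E[|a|\cos(\omega a)]$. The identity $|s|=\frac2\pi\int_0^\infty\frac{1-\cos(ts)}{t^2}\,dt$ gives

$$I=\frac1{2\pi}\int_0^\infty\frac{2\psi(\omega)-\psi(\omega-t)-\psi(\omega+t)}{t^2}\,dt.$$

The numerator equals $2\,\mathbb E[\cos(\omega a)(1-\cos(ta))]$, and it is at most $\min\{t^2/3,\,2\psi(\omega)\}$. The positive part of the integrand therefore integrates to at most $2\sqrt{\psi(\omega)}$. On $[\omega-1,\omega]$, the numerator is at most $-1/2$. For small $\delta_0$,

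$$I\le\frac1{2\pi}\Big(2e^{-\omega^2/12}-\frac1{2\omega^2}\Big)\le-\frac1{8\pi\omega^2}\le-\sqrt{8\delta}.$$

Lemma B.3 applies again. □

*Proof of Corollary 4.1.* Substituting $K=\delta^{-k}$ in Theorem 4.1 gives both lower bounds.

For the upper bound, use the states $x$, $\gamma a(x)$, $\tanh(\gamma a(x))$ and the loss, with all but the second coded. Assumption B.1 holds with $r=1$, $R=2$, $S=C\gamma$ and $m=n+3$.

The objective is quadratic with curvature $\mathbb E\tanh^2(\gamma a)\le1$. Since $\mathbb Ea^2=1/3$ and $\mathbb Ea^4\le1/3$, the Paley–Zygmund inequality gives $\mathbb P(a^2\ge1/6)\ge1/12$. The curvature is thus bounded below by an absolute constant, and Assumption B.2 holds.

Corollary 3.1 now gives accuracy $\delta$ with $N=O(\gamma\sqrt{\log(1/\delta)})$. It uses $O(\gamma^2\delta^{-1}\log(1/\delta))$ examples, which is at most $\delta^{-2}$ for small $\delta$. □
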